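\documentclass[a4paper]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[UKenglish]{babel}
\usepackage[square]{natbib}
\usepackage{hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\MB}{MaxBias}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\Nb}{\mathcal{N}_\epsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{\Large The Smallest Maximum Bias of Penalized Regression M-Functionals at the Normal Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Penalized regression is made robust by changing the loss function and by downweighting leverage points. We determine how much can be achieved in this way. The model has $p$ independent standard normal predictors, standard normal errors and at most $s$ nonzero coefficients, and a fraction $\eps\le1/4$ of the distribution is arbitrary. The loss is any fixed measurable function of the predictors and the residual, subject only to a quadratic growth condition. The penalty is any fixed function. We prove that the smallest maximum bias of the resulting functionals has the order $\min\{\sqrt\eps,\eps\sqrt{s\log(2p/s)}\}$, whereas the order $\eps$ is attainable outside this class. For losses that are nondecreasing in the absolute residual we obtain two further results. If the penalty is nondecreasing along rays, the lower bound holds for every local minimizer, even when the penalty is chosen from the data. If the penalty is minimal at zero, the smallest maximum bias converges, as $p\to\infty$, to that of the best M-functional with no weights and no penalty.
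\end{abstract}

\section{Introduction}
\label{sec:Intro}

Suppose that a linear model is to be fitted to observations $(x_i,y_i)\in\R^p\times\R$, $i=1,\dots,n$, and that at most $s$ of the $p$ coefficients are nonzero. Many robust versions of the lasso have the form
\begin{align}
\hat\beta\in\argmin_{b\in\R^p}\ \frac1n\sum_{i=1}^n\rho(x_i,y_i-x_i'b)+J(b),
\label{eq:sample}
\end{align}
with a loss $\rho$ and a penalty $J$. The Huber loss and the biweight loss depend on the residual only. The weighted LAD-lasso \citep{Arslan} and the generalized M-estimators studied by \citet{Loh} also use $x_i$, in order to downweight leverage points. Sparse least trimmed squares (LTS) \citep{Alfons} replaces the average by a trimmed average.

\citet{OCA} compared estimators of this kind through their influence functions, and \citet{Avella} developed the theory further. \citet{OCA} observed that the penalty usually has little effect on the shape of the influence function. They also found that the influence function remains unbounded for the biweight loss and for sparse LTS, although only at good leverage points. They left open the effect of a data-driven penalty parameter and of a preliminary scale. Their comparison leads to a more general question. If the loss, the weights and the penalty may be designed freely, how robust can (\ref{eq:sample}) become?

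For unpenalized regression, two partial answers are known. Estimators that minimize a monotone criterion of the absolute residuals have a maximum bias of order at least $\sqrt\eps$ under a fraction $\eps$ of contamination. The best of them were found by \citet{MYZ} and \citet{YZ}. Leverage weights make the bias linear in $\eps$ as $\eps\to0$, but the slope grows like $\sqrt p$. \citet{HS} proved a bound of this kind for all locally linear functionals. Projection estimators \citep{MY} and depth estimators \citep{Gao} attain the order $\eps$ in every dimension, but they are not of the form (\ref{eq:sample}). In a different, planted regression model, \citet{CS} recently proved a barrier for convex losses of the residual.

These results leave the question open. The first lower bound excludes leverage weights. The second is infinitesimal, so it does not describe a given $\eps$ when $p$ is large. Neither treats a penalty that exploits sparsity. One could therefore hope that a suitable combination of a nonconvex loss, weights and a sparse penalty attains the order $\eps$.

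We show that no combination does. At the standard normal regression model, and for $\eps\le1/4$, the smallest maximum bias over all fixed penalties and all fixed losses that satisfy a quadratic growth condition has the order
\begin{align}
\omega=\min\{\sqrt\eps,\ \eps\ell\},\qquad\text{where }\ell=\sqrt{s\log(2p/s)}.
\label{eq:omega}
\end{align}
The loss need not be continuous, symmetric, monotone or Fisher consistent. To our knowledge, the result is new also for $s=p$ and $J=0$. For monotone losses and penalties that shrink towards zero, we extend the lower bound to local minimizers, and we find the exact limit as $p\to\infty$.

Section~\ref{sec:Funct} defines the functionals, and Section~\ref{sec:Bias} their maximum bias. The main theorem is in Section~\ref{sec:Main}. Section~\ref{sec:Local} treats local minimizers, and Section~\ref{sec:Limit} the limit $p\to\infty$. Section~\ref{sec:Sample} gives a version for finite samples, and Section~\ref{sec:Conc} discusses the limitations. Proofs are collected in the appendix.

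\section{Functionals}
\label{sec:Funct}

We use the model
\begin{align}
y=x'\beta+e,\qquad x\sim\gamma=N(0,I_p),\qquad e\sim N(0,1),
\label{eq:model}
\end{align}
with $x$ and $e$ independent. The distribution of $(x,y)$ is $H_\beta$. The parameter lies in the set $\Theta_s$ of vectors with at most $s$ nonzero entries, where $1\le s\le p$. We write $|\cdot|$ for the Euclidean norm, and $\phi$ and $\Phi$ for the standard normal density and distribution function.

A \emph{loss} is a Borel function $\rho:\R^p\times\R\to\R$ such that
\begin{align}
|\rho(x,r)|\le A(x)(1+r^2)
\label{eq:growth}
\end{align}
for some real-valued $A$ with $\E_\gamma A^2<\infty$. None of our constants depends on $A$. A \emph{penalty} is any function $J:\R^p\to(-\infty,\infty]$ that is not identically infinite. It includes the penalty parameter. Both $\rho$ and $J$ may depend on $p$, $s$ and $\eps$. With $\rho_b(x,y)=\rho(x,y-x'b)$, the penalized M-functional is the set
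\begin{align}
T(H)=\argmin_{b\in\R^p}\ \E_H[\rho_b]+J(b).
\label{eq:functional}
\end{align}

We call a loss \emph{monotone} if $\rho(x,r)$ is a nondecreasing function of $|r|$ for every $x$, with $\rho(x,0)=0$. The quadratic, absolute value, Huber and biweight losses are monotone, and they stay so when multiplied by a weight $w(x)\ge0$. A penalty is \emph{data-driven} if it is allowed to depend on $H$ in an arbitrary way. This covers every rule for choosing the penalty parameter, and also adaptive lasso weights. Unless stated otherwise, losses and penalties do not depend on $H$.

\section{Maximum Bias}
\label{sec:Bias}

For $0<\eps<1/2$, let $\Nb(\beta)$ be the set of distributions $H=(1-\eps)H_\beta+\eps G$ under which every $\rho_b$ is integrable. For a bounded loss, $G$ is unrestricted. The maximum bias is
\begin{align*}
\MB(\rho,J)=\sup\big\{|b-\beta|:\ \beta\in\Theta_s,\ H\in\Nb(\beta),\ b\in T(H)\big\}.
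\end{align*}
We set it to infinity if one of these sets $T(H)$ is empty. It includes the bias caused by the penalty as well as the bias caused by the outliers.

A benchmark is given by the minimum distance method \citep{DL}. The total variation distance between $H_b$ and $H_\beta$ is
\begin{align*}
P\big(|e|\le|x'(b-\beta)|/2\big)=\frac2\pi\arctan\frac{|b-\beta|}2 .
\end{align*}
A functional that returns any $b$ with $H_b$ within distance $\eps$ of $H$ therefore has bias at most $2\tan(\pi\eps)$. For $\eps\le1/4$ this is at most $8\eps$, whatever $p$ and $s$ are.

Weights fall short of this benchmark because a group of points can have high leverage although each of its members looks ordinary. This is a familiar obstacle in high-dimensional robust estimation \citep{DK}. We need the following exact form of it. Let $U$ be the set of unit vectors with $s$ entries equal to $\pm s^{-1/2}$ and all other entries zero.

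\begin{lemma}
\label{lemma:hidden}
There is an absolute constant $c_1\in(0,1]$ such that, for every $0\le K\le c_1\ell$, there are distributions $\mu_u$ on $\R^p$, $u\in U$, with
\begin{align}
\frac1{|U|}\sum_{u\in U}\mu_u=\gamma,\qquad \E_{\mu_u}\exp\big(v'(x-Ku)\big)\le\exp(|v|^2/2)\quad\text{for all }v\in\R^p.
\label{eq:mixture}
\end{align}
If $\mu_u(F)\ge q>0$, then $\mu=\mu_u(\,\cdot\mid F)$ satisfies, with an absolute constant $C$,
\begin{align}
\big(\E_\mu|v'(x-Ku)|^4\big)^{1/4}\le C|v|\sqrt{\log(2/q)}\quad\text{for all }v\in\R^p.
\label{eq:moment}
\end{align}
\end{lemma}

\noindent We call $K$ the \emph{leverage} of $\mu_u$. By the first part of (\ref{eq:mixture}), a weight function cannot remove all the $\mu_u$ without removing the clean data too.

\section{The Maximum Bias of Penalized M-Functionals}
\label{sec:Main}

\begin{theorem}
\label{thm:main}
Consider model (\ref{eq:model}). There are absolute constants $c,C>0$ such that, for all $1\le s\le p$ and $0<\eps\le1/4$,
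\begin{align*}
c\,\omega\le\inf_{\rho,J}\MB(\rho,J)\le C\,\omega,\qquad \omega=\min\Big\{\sqrt\eps,\ \eps\sqrt{s\log(2p/s)}\Big\}.
\end{align*}
The infimum runs over all losses satisfying (\ref{eq:growth}) and all penalties.
\end{theorem}

\noindent The best penalized M-functional thus misses the benchmark by a factor of order $\min\{\eps^{-1/2},\ell\}$. Its bias is linear in $\eps$ only up to $\eps$ of order $1/\ell^2$. Beyond that point, bounding the influence function improves the worst-case bias by at most a constant factor.

The usual way to prove such a lower bound is to find one distribution that lies in two neighbourhoods. That argument applies to all functionals, so it cannot give more than the order $\eps$. We construct two different distributions instead, and make the loss rank them in the wrong order.

\begin{prop}
\label{prop:reversal}
For every loss and every $0<\eps<1/2$ there are $\delta\in[c\,\omega,\omega]$, $u\in U$ and $H^\pm\in\Nb(\pm\delta u)$, with an absolute constant $c>0$, such that
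\begin{align}
\E_{H^+}[\rho_{b^+}-\rho_{b^-}]\ \ge\ \E_{H^-}[\rho_{b^+}-\rho_{b^-}]
\label{eq:reversal}
\end{align}
whenever $|b^+-\delta u|\le\delta/2$ and $|b^-+\delta u|\le\delta/2$.
\end{prop}

\noindent Minimizers $b^\pm\in T(H^\pm)$ always satisfy the opposite inequality, because the penalty cancels when their two optimality inequalities are added. This is the standard monotonicity argument of convex analysis. Since (\ref{eq:reversal}) does not involve the penalty, it has two further consequences.

\begin{cor}
\label{cor:penalty}
Let $\rho$ be a loss, and let $\delta$ and $u$ be as in Proposition~\ref{prop:reversal}.
\begin{enumerate}
\item[(a)] For every penalty and every $\beta_1$ whose support lies in that of $u$, the maximum bias over the two parameters $\beta_1\pm\delta u$ alone is at least $\delta/2$.
\item[(b)] If $\rho(x,-r)=\rho(x,r)$, then the maximum bias is at least $\delta/2$ for every data-driven penalty with $J(-b)=J(b)$.
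\end{enumerate}
\end{cor}

\noindent In part (a), the nonzero coefficients may be arbitrarily large, and the penalty may impose the true support. So the factor $\log(2p/s)$ is present even when variable selection is perfect. It arises because the loss has to judge the leverage of a point without knowing which predictors matter.

The upper bound is attained by a simple functional that does not use $\eps$. Let $\|x\|_{(s)}$ be the Euclidean norm of the $s$ entries of $x$ that are largest in absolute value. Let $\rho_{BI}(r)=1-(1-(r/4.685)^2)_+^3$ be the biweight loss.

\begin{prop}
\label{prop:upper}
Let $\rho(x,r)=1\{\|x\|_{(s)}\le4\ell\}\,\rho_{BI}(r)$, and let $J$ be zero on $\Theta_s$ and infinite elsewhere. There are absolute constants $\eps_0,C>0$ such that $\MB(\rho,J)\le C\omega$ for all $\eps\le\eps_0$.
\end{prop}

\section{The Bias of Local Minimizers}
\label{sec:Local}

Nonconvex objectives are usually minimized locally, from a robust starting value. It is conceivable that a good local minimizer survives when the global one is poor. For monotone losses this does not happen in the worst case.

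\begin{theorem}
\label{thm:local}
Let $0<\eps<1/2$. Let $\rho$ be a monotone loss such that $\rho(x,\cdot)$ is nonconstant on $(0,\infty)$ with positive $\gamma$-probability. There are $\delta\in[c\,\omega,\omega]$, $\beta\in\Theta_s$ with $|\beta|=\delta$, and $H\in\Nb(\beta)$, with an absolute constant $c>0$, such that $\E_H[\rho_b]$ is strictly increasing along rays from the origin in the ball $|b-\beta|<\delta/2$.

Consequently, if a possibly data-driven penalty satisfies $J(\alpha b)\le J(b)$ for all $b$ and $0\le\alpha\le1$, then the objective in (\ref{eq:functional}) has no local minimizer with finite value in this ball.
\end{theorem}

\noindent The lasso, adaptive lasso, ridge, elastic net and SCAD penalties satisfy the condition, for every value of the penalty parameter. The bound applies to any algorithm that returns a local minimizer, even if it is started at the true parameter. It does not depend on how ties are broken.

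\section{The Maximum Bias in High Dimensions}
\label{sec:Limit}

For fixed $\eps$ and growing $p$, the optimum over monotone losses can be found exactly. The total variation distance between $N(0,1)$ and $N(0,1+B^2)$ is
\begin{align}
\Delta(B)=\max_{z>0}\Big\{2\Phi(z)-2\Phi\big(z/\sqrt{1+B^2}\big)\Big\}.
\label{eq:Delta}
\end{align}
It increases continuously from $0$ to $1$. Define $B_0(\eps)$ by $\Delta(B_0(\eps))=\eps/(1-\eps)$. This is the min-max bias curve of \citet{MYZ} and \citet{YZ} at the normal model. As $\eps\to0$, it behaves like $(\eps/\phi(1))^{1/2}\approx2.03\sqrt\eps$.

\begin{theorem}
\label{thm:limit}
Fix $0<\eps<1/2$ and $0<B<B_0(\eps)$. There is a number $p_0$, depending only on $\eps$ and $B$, such that the following holds for all $p\ge p_0$ and $1\le s\le p$.
\begin{enumerate}
\item[(a)] For every monotone loss and every possibly data-driven penalty that is minimal at zero, $\MB(\rho,J)\ge B$.
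\item[(b)] For every weight function $w\ge0$ with $\E_\gamma w^2<\infty$, there are $\beta\in\Theta_s$ with $|\beta|>B$ and $H=(1-\eps)H_\beta+\eps G$ such that
\begin{align*}
\E_H\big[w(x)1\{|y-x'b|>z\}\big]\ge\E_H\big[w(x)1\{|y|>z\}\big]
\end{align*}
for all $z>0$ and all $b$ with $|b-\beta|\le B$.
\end{enumerate}
Conversely, a loss $1\{|r|>z\}$ with $J=0$ has maximum bias at most $B_0(\eps)$ for all $p$ and $s$. Hence the smallest maximum bias in the class of part (a) tends to $B_0(\eps)$ as $p\to\infty$, uniformly in $s$.
\end{theorem}

\noindent The upper bound is the classical one. What the theorem adds is that weights and penalties give no improvement in the limit, not even in the constant, and not even for $s=1$.

Part (b) says that zero has stochastically smaller weighted absolute residuals than any $b$ within distance $B$ of the truth. Take any criterion that is nondecreasing in this stochastic order, and add a penalty that is minimal at zero. If such a $b$ is a minimizer, then so is zero, and the maximum bias is therefore at least $B$. This covers weighted sparse LTS. It also covers the losses $w(x)\rho_0(r/\sigma)$ when the monotone function $\rho_0$, the scale $\sigma$ and the penalty parameter are all chosen from the data.

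\section{The Error at Sample Level}
\label{sec:Sample}

For the usual weighted losses and sparse solutions, the lower bound carries over to finite samples, including $n<p$.

\begin{prop}
\label{prop:sample}
Let $\rho(x,r)=w(x)\rho_0(r)$ be a monotone loss, where $\rho_0$ is Lipschitz and nonconstant, $0\le w\le1$ and $\E_\gamma w\ge1/2$. Let $\kappa\ge1$ be an integer. There are $c,C>0$, depending only on $\rho_0$ and $\kappa$, with the following property. If $\ell\ge C$ and $\eps\le1/C$, there are $\beta\in\Theta_s$ and $H\in\Nb(\beta)$ such that a sample of size $n$ from $H$ satisfies
\begin{align*}
\sum_{i=1}^n\rho(x_i,y_i-x_i'b)>\sum_{i=1}^n\rho(x_i,y_i)
\end{align*}
for all $b$ with at most $\kappa s$ nonzero entries and $|b-\beta|\le c\,\omega$, with probability at least $1-C\ell/(\omega\sqrt n)$. On this event, no such $b$ solves (\ref{eq:sample}) for any penalty that is minimal at zero.
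\end{prop}

\noindent Without outliers, the optimal error has the order $\ell/\sqrt n$. We have $\omega\gg\ell/\sqrt n$ exactly when
\begin{align*}
n\eps\gg\max\{\sqrt n,\ \ell^2\},
\end{align*}
and the estimators in Proposition~\ref{prop:sample} then lose the optimal rate. The sparse depth estimator of \citet{Gao} has an error of order $\ell/\sqrt n+\eps$, so it keeps that rate up to $n\eps$ of order $\sqrt n\,\ell$. This is a larger order of magnitude whenever $1\ll\ell^2\ll n$. The outliers in the proof have residuals of the size of the error scale. In the usual classification they are good leverage points.

\section{Conclusion}
\label{sec:Conc}

At the normal model, the best maximum bias of a penalized M-functional has the order $\min\{\sqrt\eps,\eps\sqrt{s\log(2p/s)}\}$. No redesign of a fixed loss satisfying (\ref{eq:growth}), or of the penalty, improves this order. The sensitivity to good leverage points that appears in the influence functions of \citet{OCA} can be removed by fixed weights only while $\eps$ is below the order $1/(s\log(2p/s))$.

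The results have limitations. The dependence of the loss on $x$ is fixed in advance. Weights that are learned from the data, for instance along estimated directions or on selected variables, are not covered. Our results suggest that improvements should be sought there. We treated only independent normal predictors and normal errors. The exact limit is proved for monotone losses, and we do not know whether other losses can improve its constant. Finally, Proposition~\ref{prop:sample} covers a smaller class of estimators than the results for functionals.

\appendix
\section*{APPENDIX - Proofs}

We write $\nu(f)=\int f\,d\nu$, and $\|\nu\|$ for the total mass of $|\nu|$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. Except in the proofs of Lemma~\ref{lemma:hidden} and Theorem~\ref{thm:limit}, we put
\begin{align}
K=\min\{c_1\ell,\eps^{-1/2}\},\qquad\delta=c_0\eps K .
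\label{eq:Kdelta}
\end{align}
We first choose a large constant $K_0$ and then a small constant $c_0\le1$. The constants in the intermediate estimates depend on neither. Note that
\begin{align*}
c_0c_1\omega\le\delta\le\omega\le1,\qquad K\delta\le c_0,\qquad \eps K\delta=\delta^2/c_0 .
\end{align*}

Let $M\ge0$ be a finite Borel function on $\R^p$, and let $0<q<1$. Since $\gamma$ has no atoms, there are a number $M_*$ and a set $E$ with $\gamma(E)=q$, such that $M\ge M_*$ on $E$ and $M\le M_*$ outside $E$. We call $E$ an \emph{upper $q$-set of $M$ with level $M_*$}.

Apart from point masses at the origin, every measure $\nu$ constructed below has the property that the $x$-marginal of $(1+y^2)|\nu|$ is bounded by $\gamma$ times a polynomial in $|x|$. By (\ref{eq:growth}) and the Cauchy--Schwarz inequality, all $\rho_b$ are then integrable.

\begin{proof}[Proof of Lemma \ref{lemma:hidden}]
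Let $L=\E_\gamma\max_{u\in U}x'u$. The maximum is $s^{-1/2}$ times the sum of the $s$ largest $|x_j|$. This sum is at least the sum of the maxima over $s$ disjoint blocks of $\lfloor p/s\rfloor$ coordinates. Each block maximum has expectation at least $c\sqrt{\log(2p/s)}$. Hence $L\ge c_1\ell$.

Let $C_u$ be the convex cone of those $x$ for which $u$ attains the maximum. These cones partition $\R^p$ up to a null set, and by symmetry they have equal probability. The distribution $\gamma_u=\gamma(\,\cdot\mid C_u)$ is invariant under the signed permutations that fix $u$. Its mean is therefore a multiple of $u$, and so it equals $Lu$.

Every exponential tilt of $\gamma_u$ is a normal distribution with covariance $I_p$, conditioned on a convex set. By the inequality of \citet{BL}, such a distribution has covariance at most $I_p$. Thus the logarithm of the Laplace transform of $\gamma_u$ has Hessian at most $I_p$, and $\E_{\gamma_u}\exp(v'(x-Lu))\le\exp(|v|^2/2)$. Let $\mu_u$ be the law of $\alpha\tilde x+\sqrt{1-\alpha^2}\,\hat x$, where $\alpha=K/L$ and $\tilde x\sim\gamma_u$ and $\hat x\sim\gamma$ are independent. This gives (\ref{eq:mixture}).

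For (\ref{eq:moment}), take $|v|=1$, $\xi=v'(x-Ku)$ and $\Lambda^2=2\log(2/q)\ge1$. Jensen's inequality yields
\begin{align*}
\E_\mu\exp(|\xi|/\Lambda)\le\big(\E_\mu\exp(\Lambda|\xi|)\big)^{1/\Lambda^2}\le\Big(\frac2q\exp(\Lambda^2/2)\Big)^{1/\Lambda^2}=\exp(1).
\end{align*}
Hence $\E_\mu\xi^4\le C\Lambda^4$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:reversal}]
It suffices to find $u\in U$ and a signed measure $\nu$, of total mass zero and with $\|\nu\|\le\eps$, such that
\begin{align}
\big((1-\eps)(H_{\delta u}-H_{-\delta u})+\nu\big)(\rho_{b^+}-\rho_{b^-})\ge0
\label{eq:goal}
\end{align}
for all $b^\pm$ in the two balls. We then take for $\eps G^+$ and $\eps G^-$ the positive and negative parts of $\nu$, each completed to mass $\eps$ by the same point mass at the origin.

Write $\theta=\delta x'u$ and $t^\pm=x'b^\pm$. For every Schwartz function $\psi$,
\begin{align}
\int|\psi(y-\theta)-\psi(y+\theta)|\,dy\le2|\theta|\,\|\psi'\|_1 ,
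\label{eq:shift}
\end{align}
and $\|\phi'\|_1\le1$. If $K\le K_0$, take any $u$ and $\nu=-(1-\eps)(H_{\delta u}-H_{-\delta u})$. Then $\|\nu\|\le2\delta\le2c_0K_0\eps\le\eps$, and (\ref{eq:goal}) holds with equality. Assume from now on that $K>K_0$.

\emph{Step 1: Splitting the error density by frequency.} Fix a real, even Schwartz function $k$ whose Fourier transform equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Let $k_m(r)=mk(mr)$ and $N=\lceil\sqrt K\rceil$. Put
\begin{align*}
\phi_1=\phi*k_1,\qquad\phi_m=\phi*(k_m-k_{m-1})\ \ (m\ge2),\qquad\phi^{\rm lo}=\sum_{m=1}^N\phi_m=\phi*k_N .
\end{align*}
Comparing Fourier transforms shows that $\phi_m=\phi_m*k_{2m}$ and $k_{2m}=k_{2m}*k_{4m}$. The transforms of $\phi_m$ and of $\phi-\phi^{\rm lo}$ are a Gaussian function times a cutoff with uniformly bounded derivatives. They vanish on $(-(m-1),m-1)$ and on $(-N,N)$, respectively. All Schwartz seminorms of these functions therefore decay faster than any power of $m$ or $N$. In particular,
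\begin{align}
\int(1+r^2)|\phi_m(r)|\,dr\le Cm^{-4},\qquad\|(\phi-\phi^{\rm lo})'\|_1\le CN^{-2}\le C/K .
\label{eq:kernels}
\end{align}

\emph{Step 2: Measuring the size of the loss.} Define
\begin{align*}
g_m(x,\cdot)=\rho(x,\cdot)*k_{2m}'',\qquad M_m(x)=\sup_t\frac{|g_m(x,t)|}{1+t^2},\qquad M(x)=\max_{m\le N}\frac{M_m(x)}{m^2}.
\end{align*}
These quantities are finite by (\ref{eq:growth}). They are Borel functions, because $g_m$ is continuous in $t$. Let $E$ be an upper $K^{-2}$-set of $M$ with level $M_*$.

The function $P_x=\rho(x,\cdot)*\phi^{\rm lo}$ satisfies $P_x''=\sum_{m\le N}g_m(x,\cdot)*\phi_m$. Using $1+(t+r)^2\le2(1+t^2)(1+r^2)$ and (\ref{eq:kernels}), we obtain
\begin{align}
|P_x''(t)|\le CM(x)(1+t^2).
\label{eq:curv}
\end{align}

\emph{Step 3: Cancelling the large values and the high frequencies.} This step holds for every $u\in U$. Let $\psi_x=\phi$ for $x\in E$, and $\psi_x=\phi-\phi^{\rm lo}$ otherwise. The signed measure
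\begin{align*}
\nu_1(dx,dy)=-(1-\eps)\big(\psi_x(y-\theta)-\psi_x(y+\theta)\big)\,dy\,\gamma(dx)
\end{align*}
has total mass zero. Since $\E_\gamma[|\theta|1_E]\le\delta/K$, Equations (\ref{eq:shift}) and (\ref{eq:kernels}) give $\|\nu_1\|\le C\delta/K\le\eps/2$.

With $\nu=\nu_1$, the left side of (\ref{eq:goal}) equals
\begin{align*}
(1-\eps)\,\E_\gamma\Big[1_{E^c}\big(P_x(\theta-t^+)-P_x(-\theta-t^+)-P_x(\theta-t^-)+P_x(-\theta-t^-)\big)\Big].
\end{align*}
By (\ref{eq:curv}), the integrand is bounded in absolute value by
\begin{align*}
CM_*|\theta|\,|t^+-t^-|\,\big(1+(|\theta|+|t^+|+|t^-|)^2\big).
\end{align*}
Under $\gamma$, the variables $\theta$ and $t^\pm$ are centred normal with standard deviation at most $3\delta/2$. Therefore
\begin{align}
\big((1-\eps)(H_{\delta u}-H_{-\delta u})+\nu_1\big)(\rho_{b^+}-\rho_{b^-})\ge-CM_*\delta^2 .
\label{eq:deficit}
\end{align}
If $M_*=0$, the proof is complete. So let $M_*>0$.

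\emph{Step 4: Adding leverage points.} For some $m\le N$, the inequality $M_m(x)\ge m^2M_*$ holds on a set of probability at least $K^{-2}/N$. Fix this $m$. For $x$ in that set, let $\tau(x)$ be the first rational number, in a fixed enumeration, for which
\begin{align*}
a(x)=g_m(x,\tau(x))\qquad\text{satisfies}\qquad|a(x)|\ge\tfrac12M_m(x)(1+\tau(x)^2).
\end{align*}
Choose a subset $F$ with $\gamma(F)\ge K^{-3}$ on which $\tau$ is bounded. On $F$ we have $|a(x)|\ge m^2M_*/2$, and $|g_m(x,\tau(x)-v)|\le4|a(x)|(1+v^2)$ for all $v$. The derivative of $g_m(x,\cdot)$ equals $g_m(x,\cdot)*k_{4m}'$, and $\int(1+r^2)|k_{4m}'(r)|\,dr\le Cm$. It follows that
\begin{align}
\Big|\frac{g_m(x,\tau(x)-v)}{a(x)}-1\Big|\le Cm|v|(1+v^2).
\label{eq:flat}
\end{align}

Apply Lemma~\ref{lemma:hidden} with leverage $K/m$. By (\ref{eq:mixture}), some $u\in U$ has $\mu_u(F)\ge K^{-3}$. We take this $u$, put $\mu=\mu_u(\,\cdot\mid F)$, and define
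\begin{align*}
\nu_2(dx,dy)=c_2\,\eps m\,\frac{M_*}{a(x)}\,k_{2m}'(y-\tau(x))\,dy\,\mu(dx),\qquad c_2=\frac1{8\|k'\|_1}.
\end{align*}
This measure has total mass zero. Since $\|k_{2m}'\|_1=2m\|k'\|_1$, we have $\|\nu_2\|\le\eps/2$.

The derivative of $t\mapsto\int\rho(x,y-t)k_{2m}'(y-\tau(x))\,dy$ is $g_m(x,\tau(x)-t)$. Integrating it from $t^-$ to $t^+$ and using (\ref{eq:flat}) gives
\begin{align}
\nu_2(\rho_{b^+}-\rho_{b^-})\ge c_2\eps mM_*\,\E_\mu\Big[t^+-t^--Cm\sum_\pm\big((t^\pm)^2+(t^\pm)^4\big)\Big].
\label{eq:gain}
\end{align}
We have $u'(b^+-b^-)\ge\delta$ and $|b^\pm|\le3\delta/2$. Also $K/m\ge\sqrt K/2$, which exceeds any given multiple of $\sqrt{\log K}$ once $K_0$ is large. Hence (\ref{eq:moment}) yields
\begin{align*}
\E_\mu[t^+-t^-]\ge\frac{K\delta}{2m},\qquad\big(\E_\mu(t^\pm)^4\big)^{1/4}\le\frac{CK\delta}m .
\end{align*}
As $K\delta\le c_0$, the expectation in (\ref{eq:gain}) is at least $(K\delta/m)(1/2-Cc_0)\ge K\delta/(4m)$. Thus
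\begin{align*}
\nu_2(\rho_{b^+}-\rho_{b^-})\ge\frac{c_2}4M_*\eps K\delta=\frac{c_2}{4c_0}M_*\delta^2 .
\end{align*}
For small $c_0$ this outweighs (\ref{eq:deficit}), so $\nu=\nu_1+\nu_2$ satisfies (\ref{eq:goal}).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:penalty}]
(a) Replacing $y$ by $y-x'\beta_1$ and $J(b)$ by $J(b+\beta_1)$ reduces the claim to $\beta_1=0$. Suppose that the maximum bias over $\pm\delta u$ is below $\delta/2$, and choose $b^\pm\in T(H^\pm)$. The penalty is finite at both points, and optimality gives
\begin{align*}
\E_{H^+}[\rho_{b^+}-\rho_{b^-}]\le J(b^-)-J(b^+)\le\E_{H^-}[\rho_{b^+}-\rho_{b^-}].
\end{align*}
By (\ref{eq:reversal}), both inequalities are equalities. Hence $b^-\in T(H^+)$. But $|b^--\delta u|\ge3\delta/2$, which is a contradiction.

(b) Let $H$ be the average of $H^+$ and the image of $H^-$ under $y\mapsto-y$. Then $H\in\Nb(\delta u)$. Let $|b-\delta u|\le\delta/2$. By the symmetry of the loss and by (\ref{eq:reversal}) with $b^\pm=\pm b$,
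\begin{align*}
\E_H[\rho_b-\rho_{-b}]=\tfrac12\big(\E_{H^+}[\rho_b-\rho_{-b}]-\E_{H^-}[\rho_b-\rho_{-b}]\big)\ge0 .
\end{align*}
If such a $b$ is a minimizer, then so is $-b$, and its distance from $\delta u$ is at least $3\delta/2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
Let $z$ be any random vector in $\R^p$ with $\E\exp(z_j^2/4)\le\sqrt2$ for all $j$. Two applications of Jensen's inequality give $\exp(\E\|z\|_{(s)}^2/(4s))\le\sqrt2\,p/s$, so that
\begin{align}
\E\|z\|_{(s)}^2\le4\ell^2 .
\label{eq:tops}
\end{align}
Hence $\|x\|_{(s)}\le4\ell$ with $\gamma$-probability at least $3/4$.

The even function $\bar\rho(t)=\E\rho_{BI}(e+t)$ has derivative $\int_0^\infty(\phi(t-v)-\phi(t+v))\rho_{BI}'(v)\,dv$. This is positive for $t>0$, and $\bar\rho''(0)>0$. So $\bar\rho(t)-\bar\rho(0)\ge c\min\{t^2,1\}$. Put $h=b-\beta$. With probability at least $1/4$, both $\|x\|_{(s)}\le4\ell$ and $|x'h|\ge|h|/2$ hold. Therefore $\E_{H_\beta}[\rho_b-\rho_\beta]\ge c\min\{|h|^2,1\}$.

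If $b,\beta\in\Theta_s$, then $|x'h|\le\sqrt2\,\|x\|_{(s)}|h|$. The biweight loss takes values in $[0,1]$ and has Lipschitz constant below one. Thus $|\rho_b-\rho_\beta|\le\min\{1,6\ell|h|\}$ everywhere. Every $b$ whose objective is at most that of $\beta$ now satisfies
\begin{align*}
c\min\{|h|^2,1\}\le\eps\min\{1,6\ell|h|\}.
\end{align*}
For small $\eps_0$ this forces $|h|<1$, and then $|h|\le C\omega$. A minimizer exists, because the objective is continuous on the closed set $\Theta_s$ and this sublevel set is bounded.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The lower bound is Corollary~\ref{cor:penalty}(a). For $\eps\le\eps_0$, the upper bound is Proposition~\ref{prop:upper}. For $\eps_0<\eps\le1/4$, the number $\omega$ is bounded away from zero, and the upper bound in Theorem~\ref{thm:limit} gives a maximum bias of at most $B_0(1/4)$.
\end{proof}

\subsection*{A construction for monotone losses}

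The next two proofs use the same preparation. For a monotone loss, let $m_x$ be the Stieltjes measure of $\rho(x,\cdot)$ on $(0,\infty)$. For all but countably many $r$,
\begin{align*}
\rho(x,r)=\rho(x,0+)+\int1\{|r|>z\}\,m_x(dz).
\end{align*}
Let $f\ge0$ satisfy $\int(1+y^2)f(y)\,dy<\infty$. By Fubini's theorem, $Q(t)=\int\rho(x,y-t)f(y)\,dy$ is locally absolutely continuous, with
\begin{align}
tQ'(t)=\int d_f(t,z)\,m_x(dz),\qquad d_f(t,z)=t\big(f(t-z)-f(t+z)\big).
\label{eq:radial}
\end{align}
For $\theta\in\R$ and $R\ge0$, we enlarge the normal density to
\begin{align*}
f_{\theta,R}(y)=\max\Big\{\phi(y-\theta),\ \phi\big((\max\{|y|,R\}-|\theta|)_+\big)\Big\}.
\end{align*}
The function $f=f_{\theta,R}$ has three properties.
\begin{enumerate}
\item[(F1)] It is Lipschitz with constant one, and $\phi(|y|+|\theta|)\le f(y)\le\phi((|y|-|\theta|)_+)$. It equals $\phi(y-\theta)$ if $|y|+2|\theta|\le R$. These facts follow directly from the definition.
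\item[(F2)] We have $d_f(t,z)\ge0$ for all $t$ and all $z\ge R$. Indeed, if $|y_2|\ge\max\{|y_1|,R\}$, then $f(y_2)=\phi((|y_2|-|\theta|)_+)\le f(y_1)$.
\item[(F3)] The added mass $\int f-1$ is at most $2\phi(0)|\theta|\le|\theta|$, by (F1). If $|\theta|\le R/4$, mass is added only where $|y|\ge R/2$, and (F1) gives the bound $4|\theta|\phi(R/4)$.
\end{enumerate}
Let a unit vector $u$, a number $\delta>0$ and a set $E$ with $\gamma(E)=q$ be given, and put $\theta=\delta x'u$. The \emph{filled model} $\tilde H$ is the measure $f_x(y)\,dy\,\gamma(dx)$, where $f_x=f_{\theta,0}$ on $E$ and $f_x=f_{\theta,R}$ outside $E$. Then $\tilde H\ge H_{\delta u}$. By (F3),
\begin{align}
\|\tilde H-H_{\delta u}\|\le\delta\Big(\sqrt q+4\phi(R/4)+2\phi\big(R/(4\delta)\big)\Big).
\label{eq:fill}
\end{align}

\begin{proof}[Proof of Theorem \ref{thm:local}]
We take $\beta=\delta u$, with $u\in U$ chosen below. Throughout, $|b-\beta|<\delta/2$ and $t=x'b$. For a measure with densities $f_x$ in the $y$-direction, we call the integral of (\ref{eq:radial}) over $x$ its \emph{radial derivative} at $b$. By Fubini's theorem, which applies because of (\ref{eq:growth}), the expected loss is strictly increasing along rays in the ball if this quantity is positive throughout the ball.

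The radial derivative under $H_0$, the model with parameter zero, is positive. Indeed, $d_\phi(t,z)>0$ for $t\ne0$ and $z>0$, and $m_x\ne0$ with positive probability. It therefore suffices to add mass at most $3\eps/4$ to $(1-\eps)H_\beta$ so that the radial derivative becomes nonnegative. The remaining mass is then added as a multiple of $H_0$.

If $K\le K_0$, we use $(1-\eps)\tilde H$ with $E=\R^p$ and any $u$. The added mass is at most $\delta\le\eps/4$ by (F3), and (F2) gives the claim.

Let $K>K_0$, and choose an integer $R\ge3$ with $\phi(R/4)\le1/K$. Define
\begin{align*}
M_j(x)=\int_{(0,j]}z\,m_x(dz),\qquad M(x)=\max_{1\le j\le R}\frac{M_j(x)}{j^2}.
\end{align*}
Let $E$ be an upper $K^{-2}$-set of $M$ with level $M_*$. By Lemma~\ref{lemma:hidden} with leverage $K$, some $u$ has $\mu_u(E)\ge K^{-2}$. Take this $u$ and put $\mu=\mu_u(\,\cdot\mid E)$. By (\ref{eq:fill}), the filled model adds mass at most $7\delta/K\le\eps/4$.

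\emph{The filled model.} By (F2), negative contributions to its radial derivative come only from $x\notin E$ and $z\le R$. With $S=|t|+|\theta|$ and $f=f_{\theta,R}$, we claim that
\begin{align}
|f(t-z)-f(t+z)|\le C\,z(1+z)^{-4}S(1+S)^4 .
\label{eq:diff}
\end{align}
If $z\ge1$, both values lie between $\phi(z+S)$ and $\phi((z-S)_+)$ by (F1), and (\ref{eq:diff}) follows from $|\phi'(v)|\le C(1+|v|)^{-4}$. If $z<1\le S$, it follows from the Lipschitz property. If $z<1$ and $S<1$, then $f=\phi(\cdot-\theta)$ at both points, because $R\ge3$. The difference is then $2\phi(t-\theta)\exp(-z^2/2)\sinh((t-\theta)z)$, whose absolute value is at most $CSz$. This proves (\ref{eq:diff}).

Furthermore,
\begin{align*}
\int_{(0,R]}z(1+z)^{-4}\,m_x(dz)\le\sum_{j=1}^Rj^{-4}M_j(x)\le2M(x).
\end{align*}
So the radial derivative under $(1-\eps)\tilde H$ is at least $-CM_*\E_\gamma[S^2(1+S)^4]\ge-CM_*\delta^2$. If $M_*=0$, nothing more is needed. Let $M_*>0$.

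\emph{The leverage points.} The function $h_j(y)=(j-y)1\{|y|\le j\}$ has integral $2j^2$. Consider the difference $h_j(t-z)-h_j(t+z)$. For $t\ge0$ it is nonnegative, and it is at least $z$ if also $t\le1$ and $z\le j$. For $t<0$ it is at most $2z\,1\{z\le j\}$. With $t_-=\max\{-t,0\}$, we obtain in all cases
\begin{align}
\int d_{h_j}(t,z)\,m_x(dz)\ge M_j(x)\,(t-t^2-t_-).
\label{eq:ramp}
\end{align}
Let $j(x)$ be the smallest index attaining the maximum in $M(x)$. We add the measure
\begin{align*}
\frac\eps4\,\frac{M_*}{M_{j(x)}(x)}\,h_{j(x)}(y)\,dy\,\mu(dx).
\end{align*}
Its mass is at most $\eps/2$, since $M_{j(x)}(x)\ge j(x)^2M_*$ on $E$.

Write $t=Ku'b+\xi$. Then $Ku'b\ge K\delta/2$ and $t_-\le|\xi|$. By (\ref{eq:moment}),
\begin{align*}
\E_\mu[t-t^2-t_-]\ge K\delta\Big(\frac12-\frac{C\sqrt{\log K}}K-Cc_0\Big)\ge\frac{K\delta}4 .
\end{align*}
By (\ref{eq:ramp}), the added measure has radial derivative at least $M_*\eps K\delta/16=M_*\delta^2/(16c_0)$. For small $c_0$, this outweighs the filled model. This proves the first statement.

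For the second, replace $b$ by $\alpha b$ with $\alpha$ slightly below one. The expected loss strictly decreases, and the penalty does not increase.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
\emph{The upper bound.} Let $z$ attain the maximum in (\ref{eq:Delta}) at $B_0(\eps)$, and use the loss $1\{|r|>z\}$. If $\E_H[\rho_b]\le\E_H[\rho_\beta]$, then
\begin{align*}
2\Phi(z)-2\Phi\big(z/\sqrt{1+|b-\beta|^2}\big)\le\eps/(1-\eps),
\end{align*}
and hence $|b-\beta|\le B_0(\eps)$. The objective is lower semicontinuous by Fatou's lemma, so a minimizer exists.

\emph{Part (a).} Fix $\delta$ with $B<\delta<B_0(\eps)$. Since $(1-\eps)\Delta(\delta)<\eps$, there is an $\eta\in(0,\eps)$ with
\begin{align}
(1-\eps)(\Delta(\delta)+\eta)+\eta<(\eps-\eta)(1-\eta).
\label{eq:eta}
\end{align}
Choose $q$ and $R$ so that the right side of (\ref{eq:fill}) is at most $\eta$. These choices depend only on $\eps$ and $B$. We will find $u\in U$ and $H\in\Nb(\delta u)$ with
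\begin{align}
\E_H[\rho_b]\ge\E_H[\rho_0]\qquad\text{whenever }|b-\delta u|\le B,
\label{eq:dominate}
\end{align}
where $\rho_0$ is $\rho_b$ at $b=0$. If such a $b$ is a minimizer, then so is zero, whose distance from $\delta u$ exceeds $B$. So (\ref{eq:dominate}) proves (a).

Let $E$ be an upper $q$-set of $M(x)=\rho(x,R)$ with level $M_*$. Put $\rho^{\rm in}(x,r)=\rho(x,\min\{|r|,R\})$ and $\bar\rho(x,t)=\E\rho^{\rm in}(x,e+t)$, with the expectation taken over $e$. By (\ref{eq:radial}), $\bar\rho(x,t)$ is nondecreasing in $|t|$.

Consider $\tilde H(\rho_b-\rho_0)$. By (\ref{eq:radial}) and (F2), the contribution of $x\in E$ is nonnegative. So is the contribution of $\rho-\rho^{\rm in}$ for $x\notin E$. Outside $E$ we have $0\le\rho^{\rm in}\le M_*$, and the added mass is at most $\eta$. Hence
\begin{align}
\tilde H(\rho_b-\rho_0)\ge-\eta M_*-D(u),\qquad D(u)=\E_\gamma\big[1_{E^c}\big(\bar\rho(x,\delta x'u)-\bar\rho(x,0)\big)\big].
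\label{eq:Du}
\end{align}
If $M_*=0$, we complete $(1-\eps)\tilde H$ by a point mass at the origin and obtain (\ref{eq:dominate}) for any $u$. Let $M_*>0$.

\emph{Choice of the direction.} Apply Lemma~\ref{lemma:hidden} with leverage $K=c_1\ell$. As $p\to\infty$, this leverage tends to infinity uniformly in $s$. By (\ref{eq:mixture}), the set $V=\{u\in U:\mu_u(E)\ge q/2\}$ has at least $q|U|/2$ elements. The average of $(u'v)^2$ over $U\times U$ is $1/p$. So the average of $|u'v|$ over $V\times V$ is at most $2/(q\sqrt p)$.

Let $\Psi_x(z)$ be the fraction of $u\in V$ with $|x'u|\le z$. Its mean under $\gamma$ is $2\Phi(z)-1$. By the inequality of \citet{Gebelein}, functions of two jointly normal variables have a correlation no larger in absolute value than that of the variables. The variance of $\Psi_x(z)$ is therefore at most $2/(q\sqrt p)$. Monotonicity in $z$ and a finite grid of quantiles now give
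\begin{align*}
\E_\gamma\sup_{z\ge0}|\Psi_x(z)-(2\Phi(z)-1)|\le\eta
\end{align*}
for all $p$ above a bound that depends only on $q$ and $\eta$.

Fix $x\notin E$. The function $z\mapsto\bar\rho(x,\delta z)-\bar\rho(x,0)$ is nondecreasing on $[0,\infty)$, with values in $[0,M_*]$. Its mean under the half-normal distribution is the difference between the means of $\rho^{\rm in}(x,\cdot)$ under $N(0,1+\delta^2)$ and under $N(0,1)$. This is at most $M_*\Delta(\delta)$. Its mean under $\Psi_x$ exceeds that by at most $M_*$ times the supremum above. Averaging over $x$, we find a $u\in V$ with
\begin{align}
D(u)\le M_*(\Delta(\delta)+\eta).
\label{eq:goodu}
\end{align}

\emph{The leverage points.} Put $\mu=\mu_u(\,\cdot\mid E)$. To $(1-\eps)\tilde H$ we add the measure with $y=0$ and $x$-marginal $(\eps-\eta)(M_*/M(x))\,\mu(dx)$. Any remaining mass is placed at the origin. The result is a distribution $H\in\Nb(\delta u)$.

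If $|b-\delta u|\le B$, then $u'b\ge\delta-B$ and $|b|\le2\delta$. By (\ref{eq:moment}) and Markov's inequality, $\mu(x'b\ge R)\ge1-\eta$ for all such $b$, once $p$ exceeds a bound that depends only on $\eps$ and $B$. The leverage points thus contribute at least $(\eps-\eta)(1-\eta)M_*$ to $\E_H[\rho_b-\rho_0]$. Together with (\ref{eq:eta}), (\ref{eq:Du}) and (\ref{eq:goodu}), this proves (\ref{eq:dominate}).

\emph{Part (b).} Use the same construction with $M=w$ and any $u\in V$. The distribution $H$ then does not depend on $z$. Consider the loss $w(x)1\{|r|>z\}$. If $z\ge R$, all contributions to $\E_H[\rho_b-\rho_0]$ are nonnegative, by (F2). If $z<R$, then $\rho(x,R)=w(x)$, so the construction is that of part (a). Only (\ref{eq:goodu}) remains to be checked. The integrand in $D(u)$ is $1_{E^c}w(x)$ times a nonnegative function of $x'u$ whose mean is at most $\Delta(\delta)$. Since $w\le M_*$ outside $E$, we get $D(u)\le M_*\Delta(\delta)$ for every $u$.
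\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sample}]
In this proof all constants, including $K_0$ and $c_0$, may depend on the function $\rho_0$ and on $\kappa$. The assumptions on $\ell$ and $\eps$ ensure that $K>K_0$. By Lemma~\ref{lemma:hidden} with leverage $K$, some $u$ has $\E_{\mu_u}w\ge1/2$. Let $\beta=\delta u$. Under $G$, let $x\sim\mu_u$ and $y\sim N(-1,1)$ be independent. Write $f_b(x,y)=\rho(x,y-x'b)-\rho(x,y)$.

The even function $\bar\rho(t)=\E\rho_0(e+t)$ has a bounded second derivative. By (\ref{eq:radial}), it is minimal at zero and $\bar\rho'(1)>0$. For $|b-\beta|\le\delta/2$, it follows that $\E_{H_\beta}f_b\ge-C\delta^2$ and
\begin{align*}
\E_Gf_b=\E_{\mu_u}\big[w(x)(\bar\rho(1+x'b)-\bar\rho(1))\big]\ge\bar\rho'(1)\Big(\frac{K\delta}4-2\delta\Big)-CK^2\delta^2\ge cK\delta .
\end{align*}
Hence $\E_Hf_b\ge(c/c_0-C)\delta^2\ge\delta^2$ for small $c_0$.

Let $Z$ be the supremum of $|n^{-1}\sum_if_b(x_i,y_i)-\E_Hf_b|$ over those $b$ in this ball that have at most $\kappa s$ nonzero entries. For each observation, $f_b$ is a Lipschitz function of $x_i'b$ that vanishes at zero. With independent random signs $\sigma_i$, the symmetrization and contraction inequalities \citep[Lemma 6.3 and Theorem 4.12]{LT} give
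\begin{align*}
\E Z\le C\,\E\sup_b\Big|\frac1n\sum_i\sigma_ix_i'b\Big|\le C\delta\,\E\Big\|\frac1n\sum_i\sigma_ix_i\Big\|_{(s)}.
\end{align*}
Write $x_i=KuI_i+\tilde x_i$, where $I_i$ indicates an observation from $G$. The first term contributes at most $K\sqrt{\eps/n}\le n^{-1/2}$ to the last expectation. By (\ref{eq:mixture}), each coordinate $z_j$ of $n^{-1/2}\sum_i\sigma_i\tilde x_i$ has a Laplace transform bounded by the standard normal one, so $\E\exp(z_j^2/4)\le\sqrt2$. By (\ref{eq:tops}), the second term contributes at most $2\ell/\sqrt n$.

Thus $\E Z\le C\delta\ell/\sqrt n$. Markov's inequality gives $Z<\delta^2$ with probability at least $1-C\ell/(\delta\sqrt n)$. On this event, $\sum_if_b(x_i,y_i)>0$ for all $b$ under consideration. The claim follows from $\delta\ge c_0c_1\omega$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Alfons et~al.(2013)]{Alfons}
A.~Alfons, C.~Croux and S.~Gelper. Sparse least trimmed squares regression for analyzing high-dimensional large data sets. \emph{Ann. Appl. Stat.}, 7:226--248, 2013.

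\bibitem[Arslan(2012)]{Arslan}
O.~Arslan. Weighted LAD-LASSO method for robust parameter estimation and variable selection in regression. \emph{Comput. Statist. Data Anal.}, 56:1952--1965, 2012.

\bibitem[Avella-Medina(2017)]{Avella}
M.~Avella-Medina. Influence functions for penalized M-estimators. \emph{Bernoulli}, 23:3178--3196, 2017.

\bibitem[Brascamp and Lieb(1976)]{BL}
H.~J. Brascamp and E.~H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.}, 22:366--389, 1976.

\bibitem[Compton and Schramm(2026)]{CS}
S.~Compton and T.~Schramm. Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402, 2026.

\bibitem[Diakonikolas and Kane(2023)]{DK}
I.~Diakonikolas and D.~M. Kane. \emph{Algorithmic High-Dimensional Robust Statistics}. Cambridge University Press, 2023.

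\bibitem[Donoho and Liu(1988)]{DL}
D.~L. Donoho and R.~C. Liu. The ``automatic'' robustness of minimum distance functionals. \emph{Ann. Statist.}, 16:552--586, 1988.

\bibitem[Gao(2020)]{Gao}
C.~Gao. Robust regression via multivariate regression depth. \emph{Bernoulli}, 26:1139--1170, 2020.

\bibitem[Gebelein(1941)]{Gebelein}
H.~Gebelein. Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. \emph{Z. Angew. Math. Mech.}, 21:364--379, 1941.

\bibitem[He and Simpson(1993)]{HS}
X.~He and D.~G. Simpson. Lower bounds for contamination bias: globally minimax versus locally linear estimation. \emph{Ann. Statist.}, 21:314--337, 1993.

\bibitem[Ledoux and Talagrand(1991)]{LT}
M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem[Loh(2017)]{Loh}
P.-L. Loh. Statistical consistency and asymptotic normality for high-dimensional robust M-estimators. \emph{Ann. Statist.}, 45:866--896, 2017.

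\bibitem[Maronna and Yohai(1993)]{MY}
R.~A. Maronna and V.~J. Yohai. Bias-robust estimates of regression based on projections. \emph{Ann. Statist.}, 21:965--990, 1993.

\bibitem[Martin et~al.(1989)]{MYZ}
R.~D. Martin, V.~J. Yohai and R.~H. Zamar. Min-max bias robust regression. \emph{Ann. Statist.}, 17:1608--1630, 1989.

\bibitem[\"Ollerer et~al.(2015)]{OCA}
V.~\"Ollerer, C.~Croux and A.~Alfons. The influence function of penalized regression estimators. \emph{Statistics}, 49:741--765, 2015. arXiv:1501.01208.

\bibitem[Yohai and Zamar(1993)]{YZ}
V.~J. Yohai and R.~H. Zamar. A minimax-bias property of the least $\alpha$-quantile estimates. \emph{Ann. Statist.}, 21:1824--1842, 1993.

\end{thebibliography}

\end{document}
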